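# Higher-order accuracy of the bootstrap for smooth statistics under k-wise independence and with a fixed number of distinct observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babu, Pathak and Rao obtained a second-order correct bootstrap whose resamples all contain $m\approx0.632n$ distinct observations. Their main obstacle was dependence among the resampled units. We determine how much independence, and how many distinct observations, are needed for accuracy of any order. The statistics are smooth functions of means, the population satisfies Cramér's condition and has all moments, and the resampling scheme is independent of the data. If any $k$ of the $n$ draws are independent and uniform, then the resampling distribution is within $n^{-\lfloor k/4\rfloor+\varepsilon}$ of Efron's, in root mean square Kolmogorov distance. No exchangeability is needed, and the exponent is sharp. We also find, apart from two endpoints, the limiting fractions of distinct observations in $n$ draws that permit a distance $o(n^{-(r-1)/2})$. They lie between the $r$th and $(r+1)$st partial sums of $1-1/2!+1/3!-\cdots$. A scheme of $n$ draws with exactly $m_n$ distinct observations can agree with Efron's to every order if and only if $m_n/n\to1-e^{-1}$.

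*AMS subject classifications.* Primary 62G09; secondary 60F05.

*Key words and phrases.* Bootstrap, Poisson bootstrap, $k$-wise independence, distinct observations, second-order correctness.

## 1. Introduction

The bootstrap of Efron (1979) makes $n$ independent draws from a sample of size $n$. Singh (1981) and Babu and Singh (1984) showed that it improves on the normal approximation, and Hall (1992) gives the theory to all orders. The proofs use Edgeworth expansions conditional on the data, and these rest on the independence of the draws.

A bootstrap sample contains about $(1-e^{-1})n$ distinct observations. Rao, Pathak and Koltchinskii (1997) proposed to hold this number fixed, which makes the draws dependent. Lacking an expansion under such dependence, Babu, Pathak and Rao (1999) passed to conditioned Poisson weights, and proved second-order correctness for those. Two questions lie behind their work. How much dependence can the higher-order theory tolerate? And does accuracy require the fraction $0.632$?

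Existing theory mostly concerns exchangeable weights. Præstgaard and Wellner (1993) treat consistency, and Hall and Mammen (1994) and Barbe and Bertail (1995) relate second-order properties to the moments of the weights. Balanced designs [Graham, Hinkley, John and Shi (1990)] and weights computed by hash functions need not be exchangeable. Their natural property is that any $k$ coordinates are independent. For a fixed linear statistic this property is weak. Up to logarithms, the worst error in the distribution of a weighted sum of $k$-wise independent signs is of order $k^{-1/2}$, however large $n$ is [Diakonikolas, Gopalan, Jaiswal, Servedio and Viola (2010); Benjamini, Gurel-Gurevich and Peled (2012)].

We answer both questions for smooth functions of means, under Cramér's condition and with all moments finite. When the scheme is chosen independently of the data, $k$-wise independence reproduces the classical bootstrap with error $n^{-\lfloor k/4\rfloor+\varepsilon}$. The exponent cannot be improved. Thus four-wise independent draws preserve second-order correctness, while three-wise independent draws can be inconsistent. The fractions of distinct observations compatible with orders $1,2,3,4,\dots$ are, apart from endpoints,

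$$
\left[\tfrac12,1\right],\quad\left[\tfrac12,\tfrac23\right],\quad\left[\tfrac58,\tfrac23\right],\quad\left[\tfrac58,\tfrac{19}{30}\right],\ \dots
$$

So second-order correctness does not single out $1-e^{-1}$, but agreement to all orders does. At that fraction we construct a scheme that agrees with Efron's to all orders. It differs from the sequential scheme, which is not analyzed here.

The proofs use no Edgeworth expansion. We take two independent resamples and integrate over the data first. This device goes back to Hoeffding (1952), and underlies the study of typical projections by Diaconis and Freedman (1984). The closest quantitative result is that of Bobkov, Chistyakov and Götze (2020). Under a fourth-order moment condition, they obtain the rate $(\log n)/n$ for the normal approximation of a typical projection of a symmetric random vector. This corresponds to our case $k=4$ for the mean of normal data. The idea that random data can compensate for a simple hash function appears, in another setting, in Mitzenmacher and Vadhan (2008).

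Section 2 describes the schemes. Section 3 treats $k$-wise independence and Section 4 the number of distinct observations.

## 2. Resampling schemes

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with mean $\mu$, characteristic function $\chi$ and sample mean $\bar X$. Let $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be measurable. We use the following condition.

**(A)** All moments of $X_1$ are finite, and $\limsup_{|t|\to\infty}|\chi(t)|<1$. The function $H$ is continuously differentiable near $(\mu,\mu)$, and its gradient in the first argument is nonzero at that point.

The statistic of interest is $\sqrt n\,H(\bar X,\mu)$. For example, $H(x,y)=(g(x)-g(y))/s(x)$ gives the usual Studentized statistics.

A *scheme* is, for each $n$, a random vector $W=(W_1,\dots,W_n)$ of nonnegative integers, independent of the data. The observation $X_i$ is used $W_i$ times. Put

$$
N=\sum_iW_i,\qquad M=\#\{i:W_i>0\},\qquad \bar X^*=N^{-1}\sum_iW_iX_i,
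$$

with $\bar X^*=\bar X$ if $N=0$. Let $P_*$ and $E_*$ refer to the weights, with the data held fixed, and let $\|\cdot\|$ be the $L^2$ norm over the data. Define

$$
G_W(x)=P_*\big(\sqrt n\,H(\bar X^*,\bar X)\le x\big),\qquad D(W,\widetilde W)=\sup_x|G_W(x)-G_{\widetilde W}(x)|.
$$

The norming is $\sqrt n$ even when $N$ is random. Write $W^E$ for Efron's multinomial weights, and $W^P$ for i.i.d. Poisson weights with mean 1. The latter are used for data streams [Chamandy, Muralidharan, Najmi and Naidu (2012)].

### 2.1. Limited independence

We say that $W$ *matches $W^\circ$ to degree $k$* if $Ef(W)=Ef(W^\circ)$ for every polynomial $f$ of total degree at most $k$.

If $W$ counts $n$ draws $J_1,\dots,J_n$, any $k$ of which are independent and uniform on the $n$ labels, then $W$ matches $W^E$ to degree $k$. For prime $n\ge k$, a standard example is

$$
J_j=u_0+u_1j+\dots+u_{k-1}j^{k-1}\pmod n,
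$$

with independent uniform coefficients [Joffe (1974)]. Conversely, suppose that $N=n$ and that $W$ matches $W^E$ to degree $k$. Then listing the resample in random order gives $k$-wise independent uniform draws, because the conditional probability of any $k$ specified draws is a polynomial of degree $k$ in $W$.

Similarly, $k$-wise independent Poisson weights with mean 1 match $W^P$ to degree $k$.

### 2.2. Order of a scheme

A scheme has *order $r$* if

$$
ED(W,W^E)=o(n^{-(r-1)/2})
$$

for every population and every $H$ satisfying (A). A scheme of order 2 is second-order correct in each such model in which the classical bootstrap is. Higher orders preserve finer properties. An example is the error $O_p(n^{-3/2})$ of the classical bootstrap for the absolute value of a sufficiently smooth Studentized statistic [Hall (1992), Chapter 3].

## 3. Accuracy under k-wise independence

The main result is the following.

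**Theorem 3.1.** *Assume* (A). *Let $W^\circ$ be $W^E$ or $W^P$, and let $k\ge4$ and $\varepsilon>0$. There is a constant $C$, depending only on the population, $H$, $k$ and $\varepsilon$, such that*

$$
\|D(W,W^\circ)\|\le Cn^{-\lfloor k/4\rfloor+\varepsilon}
$$

*for every $n$ and every $W$ that matches $W^\circ$ to degree $k$.*

**Theorem 3.2.** *Let $X_1$ be standard normal and $H(x,y)=x-y$. For every $k\ge1$ there are $c>0$ and, for all large $n$, an exchangeable scheme of $n$ uniform, $k$-wise independent draws such that*

$$
ED(W,W^E)\ge cn^{-\lfloor k/4\rfloor}.
$$

**Remark 1.** Suppose that (A) holds and that the classical bootstrap estimates the sampling distribution with error $O_p(n^{-1})$. Then every scheme of $n$ uniform, four-wise independent draws has error $O_p(n^{-1+\varepsilon})$. For prime $n$, four random integers per resample therefore suffice for second-order correctness.

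The proof of Theorem 3.1 uses two propositions. By translation we take $\mu=0$. Put $\lambda=n/N$, with $\lambda=1$ if $N=0$, and

$$
a_i=\frac{W_i-N/n}{\sqrt n},\qquad b_i=\lambda a_i,\qquad p_s=\sum_ia_i^s,\qquad S_v=\sum_iv_iX_i\quad(v\in\mathbb R^n).
$$

Then $\sum a_i=0$ and $\sqrt n(\bar X^*-\bar X)=S_b$. Let

$$
\delta_1=N/n-1,\qquad\delta_2=p_2-1,\qquad\delta_3=p_3-n^{-1/2}.
$$

For an integer $l\ge1$, condition $(M_l)$ consists of the bounds

$$
E\big(\delta_1^{4l}+\delta_2^{2l}+p_4^l\big)\le Cn^{-l},\qquad\sup_{|v|=1}E\langle v,a\rangle^{4l}\le Cn^{-2l},
$$

and, if $l\ge2$, also

$$
E\delta_3^{\,2\lfloor2l/3\rfloor}\le Cn^{-l}.
$$

All these are expectations of polynomials of degree at most $4l$ in $W$. The constants below depend on a scheme only through the constant in $(M_l)$.

**Proposition 1.** *Assume* (A) *and fix $l\ge1$. For each $n$ and $t\in\mathbb R^d$ there is a polynomial $Q_t$ in $(t\cdot S_a,\delta_1,p_2,p_3)$, not depending on the scheme, with the following properties. Its degree is at most $4l$ when the four variables are given the degrees $1,1,2,3$. Its coefficients are nonrandom and bounded by $C(1+|t|)^C$. For every scheme satisfying $(M_l)$,*

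$$
\big\|E_*e^{it\cdot S_b}-E_*Q_t\big\|\le C(1+|t|)^Cn^{-l}.
$$

**Proposition 2.** *Assume* (A), *and let $W$ and $\widetilde W$ satisfy $(M_l)$. For $0<\varepsilon<1/4$,*

$$
\|D(W,\widetilde W)\|\le C_\varepsilon n^{(4l+2d)\varepsilon}\Big(n^{-l}+\sup_{|t|\le2n^\varepsilon}\big\|E_*e^{it\cdot S_b}-E_*e^{it\cdot S_{\tilde b}}\big\|\Big).
$$

The usual smoothing inequalities would require frequencies up to $n^l$, whereas Proposition 2 stops at $2n^\varepsilon$. The propositions, and the lemmas quoted below, are proved in the Appendix.

**Proof of Theorem 3.1.** Let $l=\lfloor k/4\rfloor$. By Lemma 1, $W^\circ$ satisfies $(M_l)$. Hence so does $W$, with the same constant. For fixed data, $Q_t$ is a polynomial of degree at most $k$ in the weights, so $E_*Q_t$ is the same for both schemes. By Proposition 1, their conditional characteristic functions differ in norm by at most $C(1+|t|)^Cn^{-l}$. Now apply Proposition 2 with a sufficiently small $\varepsilon$. □

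For lower bounds we take $d=1$ and $H(x,y)=x-y$. Let $E^\circ$ denote expectation under Efron's scheme. If $w$ is a Schwartz function, so is $h(x)=\int w(t)e^{itx}dt$. Integrating $h$ by parts against $G_W-G_{W^E}$ and averaging over the data gives

$$
\Big|(E-E^\circ)\int w(t)\prod_i\chi(tb_i)\,dt\Big|\le C_w\,ED(W,W^E).\tag{3.1}
$$

Put $q_s=\sum b_i^s$. For standard normal data and $w(t)=t^{2j}e^{-t^2/2}$, the integral is a positive multiple of $(1+q_2)^{-j-1/2}$. The function

$$
\vartheta_K(q)=(q-1)^{2K}(1+q)^{-2K-1/2}
$$

is a linear combination of such powers. Since $E^\circ\vartheta_K(q_2)=O(n^{-K})$ by Lemma 1, we obtain, for normal data,

$$
E\vartheta_K(q_2)\le C_K\big(ED(W,W^E)+n^{-K}\big).\tag{3.2}
$$

**Proof of Theorem 3.2.** It is enough to take $k=4l+3$ with $l\ge0$. Define

$$
c_j(W)=\sum_i\binom{W_i}{j},\qquad\xi_j=\frac{c_j(W)-n/j!}{\sqrt n},\qquad\xi=(\xi_2,\dots,\xi_k).
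$$

On $\{N=n\}$ we have $q_2-1=2\xi_2/\sqrt n$. On this set, every symmetric polynomial of degree at most $k$ in $W$ lies in the span $\mathcal V$ of the monomials $\xi^u$ with $\sum_jju_j\le k$.

By Lemma 3, for large $n$ there are two weight vectors with $N=n$ such that:

- both have $c_j=\lfloor n/j!\rfloor$ for $3\le j\le k$;
- their values of $c_2$ add up to $n$ and differ by at least $cn$.

Let $P_1$ be the law obtained by choosing one of the two with probability $1/2$ and permuting it at random. Under $P_1$, the mean of $\xi^u\in\mathcal V$ vanishes if $u_2$ is odd. If $u_2$ is even, then $u_2\le2l$ and the mean is $O(n^l)$.

Let $Y$ be Poisson with mean 1 and let $f$ be a polynomial that is not affine. By Morris (1975), $n^{-1/2}\sum(f(W^E_i)-Ef(Y))$ is asymptotically centered normal with variance $\operatorname{Var}f(Y)-\operatorname{Cov}(f(Y),Y)^2>0$. So $\xi$ has a nondegenerate normal limit under Efron's law $P^\circ$. Consequently the matrix with entries $E^\circ[\xi^u\xi^v;|\xi|\le1]$ has a positive definite limit.

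For $\gamma>0$ and large $n$, we can therefore find $f_n\in\mathcal V$ such that

$$
E^\circ[f_n\xi^u;|\xi|\le1]=\gamma n^{-l}\int\xi^u\,dP_1\qquad\text{for all }\xi^u\in\mathcal V,
$$

and $|f_n|\le C\gamma$ on $\{|\xi|\le1\}$. Fix $\gamma\le1/C$. Then

$$
\big(1-f_n1_{\{|\xi|\le1\}}\big)P^\circ+\gamma n^{-l}P_1
$$

is an exchangeable probability law that agrees with $P^\circ$ on $\mathcal V$. By symmetrization, it matches $W^E$ to degree $k$. With probability at least $\gamma n^{-l}$, its value of $q_2$ is bounded and bounded away from 1. The theorem follows from (3.2) with $K=l+1$. □

## 4. The number of distinct observations

Let

$$
\rho_r=\sum_{j=1}^r\frac{(-1)^{j-1}}{j!},
$$

and let $I_r$ be the closed interval with endpoints $\rho_r$ and $\rho_{r+1}$. These intervals decrease to the point $1-e^{-1}$.

**Theorem 4.1.** *Suppose that a scheme has order $r\ge1$ and that $N/n\to1$ in probability. Then every limit point of $EM/n$ belongs to $I_r$.*

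**Theorem 4.2.** *Let $m_n$ be integers with $m_n/n\to\rho$.*

(i) *If $\rho$ is interior to $I_r$, there is an exchangeable scheme with uniformly bounded weights, and with $N=n$ and $M=m_n$ for all large $n$, such that $\|D(W,W^E)\|=O(n^{-r/2+\varepsilon})$ for every $\varepsilon>0$ whenever* (A) *holds. In particular, it has order $r$.*

(ii) *If $\rho=1-e^{-1}$, there is an exchangeable scheme with $N=n$ and $M=m_n$ for all large $n$, such that $\|D(W,W^E)\|=O(n^{-K})$ for every $K$ whenever* (A) *holds.*

Thus a scheme with $N=n$ and $M=m_n$ can have every order if and only if $m_n/n\to1-e^{-1}$. We make no existence claim at the endpoints of $I_r$.

**Proof of Theorem 4.1.** No moment bounds on the weights are assumed, so we first extract them from (3.1). Put $e_n=n^{-(r-1)/2}$, $L_s=\sum|b_i|^s$ and $\Omega=\{q_2\le2\}$.

By (3.2), $E\vartheta_r(q_2)=o(e_n)$. By (3.1), also $E(1+q_2)^{-1/2}\to2^{-1/2}$. Hence

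$$
q_2\to1\ \text{in probability},\qquad E[e^{-q_2/8};\Omega^c]=o(e_n).\tag{4.1}
$$

Let

$$
\chi_0(u)=\exp\Big(-\frac{u^2}2-2^{r+4}\sum_{s=1}^{r+3}(1-\cos su)\Big).
$$

For $3\le j\le r+3$, let $f(u)$ be $(e^{iu}-1)^j$ or, when $j$ is even, $-(2-2\cos u)^{j/2}$. Each such $f$ has the form $\sum_{0<|s|\le r+3}\gamma_s(e^{isu}-1)$, with real coefficients $|\gamma_s|\le2^{r+3}$. So $\chi_0$ and $\chi_0e^f$ are characteristic functions of a standard normal variable plus an independent compound Poisson variable with bounded jumps. These laws satisfy (A).

Fix a smooth probability density $w$ supported in $(1/2,1)$, and put $Z(t)=\prod_i\chi_0(tb_i)$. For even $j$ with $4\le j\le r+3$, consider

$$
\int w(t)Z(t)\Big(1-\exp\Big[-\sum_i(2-2\cos tb_i)^{j/2}\Big]\Big)dt.
$$

This lies between $0$ and $L_j$. On $\Omega$ it is at least $cL_j$, since there $|tb_i|\le\sqrt2$ and $Z(t)\ge c$. Two applications of (3.1) give

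$$
E[L_j;\Omega]=O(n^{1-j/2})+o(e_n).\tag{4.2}
$$

In particular, $L_4\to0$ in probability. Together with (4.1), this shows that

$$
\omega=1_\Omega\int w(t)Z(t)\,dt\in[0,1]
$$

converges in probability to a positive constant. The constant is the same as under Efron's scheme.

Now let $3\le j\le r+1$, so that $e_n\le n^{1-j/2}$. Then

$$
E[L_{j+1};\Omega]=o(n^{1-j/2}).\tag{4.3}
$$

For odd $j$ this is immediate from (4.2). For even $j$, use $L_{j+1}^2\le L_jL_{j+2}$ and the Cauchy–Schwarz inequality. On $\Omega$, for $|t|\le1$,

$$
\Big|\exp\Big[\sum_i(e^{itb_i}-1)^j\Big]-1-(it)^jq_j\Big|\le C(L_{j+1}+L_j^2)\le CL_{j+1},
$$

because $L_j^2\le L_{j-1}L_{j+1}$. Apply (3.1) to $\chi_0\exp[(e^{iu}-1)^j]$ and to $\chi_0$, with $w(t)t^{-j}$ in place of $w$, and subtract. By (4.1) and (4.3), which also hold for Efron's scheme,

$$
E(\omega q_j)=E^\circ(\omega q_j)+o(n^{1-j/2}).\tag{4.4}
$$

Let $V_i=1+\sqrt n\,b_i$, which equals $nW_i/N$ when $N>0$. Define a probability law $\pi_n$ on $[0,\infty)$ by

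$$
\int g\,d\pi_n=\frac1{E\omega}E\Big[\frac\omega n\sum_ig(V_i)\Big].
$$

We have $n^{-1}\sum(V_i-1)^j=n^{j/2-1}q_j$. So (4.1), (4.4) and Lemma 1 show that the first $r+1$ moments of $\pi_n$ converge to those of the Poisson law with mean 1.

Take a subsequence along which $\pi_n$ converges weakly to a law $\pi$. Since $N/n\to1$ in probability, $\pi$ is carried by the integers and $\pi_n(0,1/2)\to0$. Since $\omega/E\omega\to1$ in mean, it follows that $EM/n\to\pi[1,\infty)$. Uniform integrability and Fatou's lemma give

$$
\int\binom xj\,d\pi=\frac1{j!}\quad(j\le r),\qquad0\le\int\binom x{r+1}d\pi\le\frac1{(r+1)!}.
$$

By the Bonferroni inequalities, $1_{\{x\ge1\}}$ lies between the $r$th and $(r+1)$st partial sums of $\sum_{j\ge1}(-1)^{j-1}\binom xj$, in an order determined by the parity of $r$. Integration gives $\pi[1,\infty)\in I_r$. □

**Proof of Theorem 4.2.** If two schemes are defined on one probability space, their distance $D$ is at most the probability that they differ.

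(i) Take $s=r+1$ in Lemma 3, and draw $W^E$. Call the draw *regular* if $|c_j(W^E)/n-1/j!|\le\eta$ for $2\le j\le r+1$. By Lemma 1, it is irregular with probability $O(n^{-K})$ for every $K$.

For a regular draw, Lemma 3 supplies a vector with bounded entries, with $N=n$ and $M=m_n$, and with the same $c_2,\dots,c_{r+1}$ as $W^E$. Let $W$ be a random permutation of this vector. For an irregular draw, permute any fixed vector with $M=m_n$ supplied by the lemma.

Let $\widetilde W$ equal $W$ for a regular draw and $W^E$ otherwise. It suffices to compare $\widetilde W$ with $W^E$. Both are exchangeable, have $N=n$, and have coordinates with bounded moments of every order. They share the values of $p_2,\dots,p_{r+1}$. For both, $p_j=O(n^{1-j/2})$ in every $L^q$. Hence both satisfy $(M_r)$, by Lemmas 1 and 2.

Apply Proposition 1 with $l=r$. By Lemma 2, the average of $Q_t$ over permutations of the weights is a polynomial of bounded degree in $p_2,\dots,p_{4r}$. Its coefficients are functions of the data, with norms at most $C(1+|t|)^C$. A monomial in $p_2,\dots,p_{r+1}$ has the same mean under both schemes. Every other monomial contains some $p_j$ with $j\ge r+2$, and so has mean $O(n^{-r/2})$.

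The conditional characteristic functions therefore differ in norm by at most $C(1+|t|)^Cn^{-r/2}$. Proposition 2 gives (i).

(ii) Let $\nu_i$ be the number of coordinates of $W^E$ equal to $i$. For an integer $s\ge2$, put

$$
\nu_i'=\nu_i+(-1)^i\binom{s+1}{i}(n-m_n-\nu_0),\qquad i\ge0.\tag{4.5}
$$

Then $\nu_0'=n-m_n$, and $\sum\nu_i'f(i)=\sum\nu_if(i)$ for every polynomial $f$ of degree at most $s$. If all $\nu_i'\ge0$, assign weight $i$ to $\nu_i'$ observations, uniformly at random. Otherwise, randomly permute any fixed vector with $N=n$ and $M=m_n$. This defines $W$.

By Lemma 1, $\nu_i/n=e^{-1}/i!+O(n^{-1/2})$ in every $L^q$. So for fixed $s$, the second case has probability $O(n^{-K})$ for every $K$. Let $s=s_n\to\infty$ so slowly that this probability is at most $n^{-s_n}$ for large $n$.

Retaining $W^E$ in the second case gives an exchangeable scheme with the same first $s_n$ power sums as $W^E$. That scheme matches $W^E$ to degree $s_n$. Theorem 3.1 applies to it for every fixed $k$ and all large $n$, and (ii) follows. □

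**Remark 2.** Robust variance estimation was one of the motives of Babu, Pathak and Rao (1999). If $B$ bounds the weights in part (i), then fewer than $n/(2B)$ outliers make up less than half of every resample. They cannot make the resampling variance of the median arbitrarily large.

## APPENDIX

Four lemmas precede the proofs of the propositions.

**Lemma 1.** *Let $W$ be $W^E$ or $W^P$, and let $Y$ be Poisson with mean 1. If $Ef_i(Y)=0$ for each $i$, then for $q\ge2$ and $n\ge2$,*

$$
E\Big|\sum_if_i(W_i)\Big|^q\le C_q\Big(\sum_i\big(E|f_i(Y)|^q\big)^{2/q}\Big)^{q/2}.
$$

*Both schemes satisfy $(M_l)$ for every $l$.*

**Proof.** For $W^P$, use the inequalities of Marcinkiewicz–Zygmund and Minkowski. The law of $W^E$ is that of $W^P$ given $N=n$. So any $j\le\lceil n/2\rceil$ coordinates of $W^E$ have a density with respect to independent Poisson variables that is at most

$$
\max_xP(\mathrm{Poisson}(n-j)=x)\big/P(\mathrm{Poisson}(n)=n)\le C.
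$$

Splitting the sum into two halves proves the inequality for $W^E$.

Write $u_s=n^{-1}\sum(W_i-1)^s$. Then $\delta_1=u_1$, $p_2=u_2-u_1^2$ and $\sqrt n\,p_3=u_3-3u_1u_2+2u_1^3$. The second and third central moments of $Y$ equal 1. Hence, in every $L^q$, the variables $\delta_1$, $\delta_2$ and $\langle v,a\rangle$ are $O(n^{-1/2})$, uniformly in $|v|=1$, while $\delta_3$ and $p_4$ are $O(n^{-1})$. Finally, $2\lfloor2l/3\rfloor\ge l$ for $l\ge2$. □

**Lemma 2.** *Let $x,y\in\mathbb R^n$, let $j\le n$, and let $\sigma$ be a uniform permutation. Then*

$$
E\Big(\sum_ix_{\sigma(i)}y_i\Big)^j=\sum_\Pi A_\Pi(x)U_\Pi(y).
$$

*The sum is over partitions $\Pi$ of $\{1,\dots,j\}$. Here $U_\Pi(y)$ is the average of $\prod_{B\in\Pi}y_{i_B}^{|B|}$ over distinct indices, and $A_\Pi(x)$ is a polynomial in the first $j$ power sums of $x$, not depending on $n$.*

*Consequently, an exchangeable scheme with $N=n$ satisfies $E\langle v,a\rangle^j\le C_jn^{-j/2}E(W_1-1)^j$ for even $j\le n$ and $|v|=1$.*

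**Proof.** Expand the power and group the terms according to which indices coincide. This gives the formula, with $A_\Pi(x)$ the sum of $\prod x_{i_B}^{|B|}$ over distinct indices. Inclusion and exclusion expresses this sum through power sums.

For the last assertion, centre $v$, which leaves $\langle v,a\rangle$ unchanged. All power sums of $v$ are then at most 1 in absolute value. Take $x=v$ and $y_i=W_i-1$, and use Hölder's inequality. □

**Lemma 3.** *Let $s\ge2$ and let $\rho$ be interior to $I_{s-1}$. There are $\eta>0$ and $B<\infty$ with the following property for all large $n$. If the integers $m,c_2,\dots,c_s$ satisfy $|m/n-\rho|\le\eta$ and $|c_j/n-1/j!|\le\eta$, then some $W\in\{0,\dots,B\}^n$ has $N=n$, $M=m$ and $c_j(W)=c_j$ for $2\le j\le s$.*

**Proof.** Call a finitely supported law $\pi$ on the nonnegative integers *admissible* if $\sum_i\pi_i\binom ij=1/j!$ for $j\le s$. Let $\Phi_L$ be the law of the number of fixed points of a uniform permutation of $L$ letters. Its binomial moments are $1/j!$ for $j\le L$. It gives mass $\rho_L$ to $[1,\infty)$, and it charges every point of $\{0,\dots,L\}$ except $L-1$. In particular, $\Phi_s$ is admissible.

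Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange polynomials for the nodes $0,\dots,s-1$, and let $[i]$ be the unit mass at $i$. For a large integer $B$, consider

$$
\Phi_{s-1}+\frac{[B]-\sum_{i<s}\ell_i(B)[i]}{B(B-1)\cdots(B-s+1)}.
$$

The added masses are $O(1/B)$, and the one at $s-2$ is positive. They leave the moments of order less than $s$ unchanged, and they raise the $s$th factorial moment from 0 to 1. So this is an admissible law, and its mass on $[1,\infty)$ tends to $\rho_{s-1}$ as $B\to\infty$.

Mix this law with $\Phi_s$ and a small multiple of $\Phi_{s+3}$. We obtain an admissible $\pi$ with $\pi_0=1-\rho$ and $\pi_0,\dots,\pi_{s+1}>0$.

Set $\nu_0=n-m$, set $\nu_i=\lfloor n\pi_i\rfloor$ for $i>s+1$, and put $c_0=c_1=n$. Solve

$$
\sum_i\nu_i\binom ij=c_j,\qquad0\le j\le s,
$$

for $\nu_1,\dots,\nu_{s+1}$. By Vandermonde's formula the determinant is 1, so the solution is integral. Also $\nu_i/n=\pi_i+O(\eta+n^{-1})$, so the solution is positive for small $\eta$ and large $n$. Let $W$ have $\nu_i$ entries equal to $i$. □

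From now on $k=4l$. Let $\zeta=2$ if $l=1$, and $\zeta=3$ otherwise. Primes refer to an independent copy $W'$ of $W$. Put $p_{uv}=\sum_ia_i^ua_i'^v$ and, with $0/0=0$,

$$
\alpha=|\delta_1|+|\delta_2|^{1/2}+\min(1,|\delta_3|)^{1/\zeta}+p_4^{1/4},
$$

$$
\beta=\alpha\alpha'+|p_{11}|+\frac{|p_{21}|}{p_4^{1/4}}+\frac{|p_{12}|}{(p_4')^{1/4}}.
$$

Note that $\alpha>0$ and $\max_i|a_i|\le\alpha$.

**Lemma 4.** *Under $(M_l)$, $E\alpha^k\le Cn^{-l}$ and $E\beta^k\le Cn^{-2l}$.*

**Proof.** In $\alpha$, only the third term needs comment. For $l\ge2$, its $k$th power is at most $\delta_3^{2\lfloor2l/3\rfloor}$. For $l=1$, use $\delta_3^2\le2p_2p_4+2/n$ and $P(p_2>2)\le C/n$.

For $\beta$, condition on $W$ and apply the projection bound in $(M_l)$ to $a'$. This gives

$$
E(p_{11}^k\mid W)\le Cn^{-2l}p_2^{2l},\qquad E(p_{21}^k\mid W)\le Cn^{-2l}p_4^{2l}.
$$

The term $p_{12}$ is symmetric, and $E(\alpha\alpha')^k=(E\alpha^k)^2$. □

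Both propositions use the identity

$$
\|E_*f(W,X)\|^2=E_{W,W'}E_X\big[f(W,X)\overline{f(W',X)}\big],\tag{A.1}
$$

in which $E_X$ integrates over the independent observations with both weight vectors fixed.

**Proof of Proposition 1.** In this proof, $\lesssim$ denotes inequality up to a factor $C(1+|t|)^C$. Put $S=t\cdot S_a$, $\sigma^2=E(t\cdot X_1)^2$ and $\kappa=E(t\cdot X_1)^3$. There is $c_0>0$ such that, for $|u|\le c_0/(1+|t|)$,

$$
\log\chi(ut)=-\frac{\sigma^2u^2}2-\frac{i\kappa u^3}6+\psi(u),\qquad|\psi^{(s)}(u)|\lesssim|u|^{(4-s)_+}\quad(s\le2k).
$$

Let $\mathcal A=\{\alpha\le c_1/(1+|t|)\}$, where $c_1=\min(1/2,c_0/4)$. On $\mathcal A$ we have $\lambda\le2$. By Lemma 4, $P(\mathcal A^c)\lesssim n^{-l}$.

*Step 1: the polynomial.* Define

$$
\Gamma=\exp\Big(-\frac{\lambda^2\sigma^2p_2}2-\frac{i\lambda^3\kappa p_3}6\Big),\qquad\Psi(z)=\exp\Big(izS+\frac{z^2\sigma^2p_2}2+\frac{iz^3\kappa p_3}6\Big).
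$$

Then $e^{it\cdot S_b}=\Gamma\Psi(\lambda)$, and

$$
|\Gamma\Psi(z)|\le1\qquad(0\le z\le\lambda).\tag{A.2}
$$

Put $\Psi_j=\Psi^{(j)}(0)/j!$. This is a polynomial in $(S,p_2,p_3)$, homogeneous of degree $j$ in $a$. By Taylor's formula,

$$
\Psi(\lambda)=\sum_{j<k}\lambda^j\Psi_j+\mathcal R,\qquad\mathcal R=\int_0^\lambda\frac{(\lambda-z)^{k-1}}{(k-1)!}\Psi^{(k)}(z)\,dz.
$$

Regard $\lambda^j\Gamma$ as a function of $(\delta_1,\delta_2,\delta_3)$. Its derivatives of any fixed order are $\lesssim1$ on $[-\frac12,\frac12]^3$. Let $\Gamma_j$ consist of those terms $\delta_1^{u_1}\delta_2^{u_2}\delta_3^{u_3}$ of its Taylor series at 0 for which $u_1+2u_2+3u_3\le k-j$. Set

$$
Q_t=\sum_{j<k}\Gamma_j\Psi_j.
$$

This has the stated degree and coefficients. We claim that

$$
|1_{\mathcal A}\lambda^j\Gamma-\Gamma_j|\lesssim\alpha^{k-j}.\tag{A.3}
$$

On $\mathcal A$, the left side is $\lesssim$ a finite sum of terms $|\delta_1|^{u_1}|\delta_2|^{u_2}|\delta_3|^{u_3}$ with $u_1+2u_2+3u_3>k-j$. Each is at most $\alpha^{u_1+2u_2+\zeta u_3}$, and this exponent is at least $k-j$. That is clear for $\zeta=3$. For $\zeta=2$ we have $k=4$. The exponent is then at least 4 if $u_3\ge2$, and it is within 1 of $u_1+2u_2+3u_3$ otherwise.

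Off $\mathcal A$ we have $1\lesssim\alpha$. Since $|p_3|\le(p_2p_4)^{1/2}$, it follows that $|\delta_s|\lesssim\alpha^s$ for $s=1,2,3$. This proves (A.3).

*Step 2: two resamples.* Suppose that $|za_i-z'a_i'|\le c_0/(1+|t|)$ for all $i$. By independence of the observations, $E_X[\Psi(z;W)\overline{\Psi(z';W')}]=e^{\Lambda(z,z')}$, where

$$
\Lambda(z,z')=\sigma^2zz'p_{11}+\frac{i\kappa}2\big(z^2z'p_{21}-zz'^2p_{12}\big)+\sum_i\psi(za_i-z'a_i').
$$

This identity may be differentiated in $z$ and $z'$, since all moments are finite.

Choose $x\ge\alpha$ and $x'\ge\alpha'$ with $xx'=\beta$. The definition of $\beta$ and Hölder's inequality give

$$
|p_{11}|\le xx',\quad|p_{21}|\le x^2x',\quad|p_{12}|\le xx'^2,\quad\sum_i|a_i|^u|a_i'|^v\le x^ux'^v\quad(u+v\ge4).
$$

Hence, at $z=z'=0$,

$$
|\partial_z^u\partial_{z'}^v\Lambda|\lesssim x^ux'^v,\qquad1\le u+v\le2k.\tag{A.4}
$$

The derivative $\partial_z^j\partial_{z'}^je^\Lambda$ is $e^\Lambda$ times a sum of products of derivatives of $\Lambda$. In each product the orders add up to $(j,j)$. Since $\Lambda(0,0)=0$, we obtain, for all $W$ and $W'$,

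$$
\big|E_X[\Psi_j(W)\overline{\Psi_j(W')}]\big|\lesssim\beta^j.\tag{A.5}
$$

Now let both $W$ and $W'$ lie in $\mathcal A$. Then $\beta\le C$, and the choice $x=\min(1,\beta/\alpha')$, $x'=\beta/x$ makes both $x$ and $x'$ bounded. Surplus powers of $x$ and $x'$ can then be dropped. So the same estimates, with the bound on $\psi^{(s)}$, give (A.4) throughout $[0,2]^2$. There we have $|\partial_z^k\partial_{z'}^ke^\Lambda|\lesssim\beta^k|e^\Lambda|$.

By (A.2), $|\Gamma(W)\Gamma(W')e^\Lambda|\le1$ on $[0,\lambda]\times[0,\lambda']$. Integrating over this rectangle gives

$$
\big|E_X[(\Gamma\mathcal R)(W)\overline{(\Gamma\mathcal R)(W')}]\big|\lesssim\beta^k.\tag{A.6}
$$

*Step 3: the error.* We have

$$
e^{it\cdot S_b}-Q_t=1_{\mathcal A^c}e^{it\cdot S_b}+\sum_{j<k}(1_{\mathcal A}\lambda^j\Gamma-\Gamma_j)\Psi_j+1_{\mathcal A}\Gamma\mathcal R.
$$

The $E_*$-mean of the first term has modulus at most $P(\mathcal A^c)\lesssim n^{-l}$. Apply (A.1) to each of the other terms. By (A.3), (A.5), (A.6) and $\alpha\alpha'\le\beta$, the squared norm of its $E_*$-mean is $\lesssim E\beta^k$. Lemma 4 completes the proof. □

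**Proof of Proposition 2.** We may assume that $n$ is large. Put $R=n^\varepsilon$, $h=n^{-l}$ and $U=\sqrt n\,\bar X$. The resampled statistic is $\tau(U,S_b)$, where

$$
\tau(y,s)=\sqrt n\,H\big((y+s)/\sqrt n,\ y/\sqrt n\big).
$$

Let $\mathcal G=\{\alpha\le n^{-\varepsilon}\}$. By Lemma 4, for either scheme,

$$
P(\mathcal G^c)\le Cn^{k\varepsilon-l},\qquad P(\beta>1/16)\le Cn^{-2l}.\tag{A.7}
$$

*Step 1: decay of a joint characteristic function.* Call a pair $(W,W')$ *separated* if both lie in $\mathcal G$ and $\beta\le1/16$. For such a pair, $|b|^2$ and $|b'|^2$ are at least $3/4$, and $|\langle b,b'\rangle|\le1/4$. Both vectors sum to zero, and their coordinates are at most $2n^{-\varepsilon}$ in absolute value.

For $t=(t_0,t_1,t_2)\in\mathbb R^{3d}$, put $u_i=n^{-1/2}t_0+b_it_1+b_i't_2$. Then

$$
\sum_i|u_i|^2\ge|t|^2/2,\qquad\max_i|u_i|\le3|t|n^{-\varepsilon}.
$$

So $\sum_i\min(|u_i|^2,1)\ge n^{2\varepsilon}/18$ when $|t|\ge R$. Condition (A) implies that $|\chi(u)|\le\exp(-c\min(|u|^2,1))$ for all $u$. Hence, for separated pairs,

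$$
\big|E_X\exp i(t_0\cdot U+t_1\cdot S_b+t_2\cdot S_{b'})\big|\le\exp(-cn^{2\varepsilon}),\qquad|t|\ge R.\tag{A.8}
$$

*Step 2: smoothing.* On $\mathcal B=\{|y|\le R,\ |s|\le R\}$, the function $\tau$ is Lipschitz with a constant $C_0$ independent of $n$. Its derivative in one fixed direction of $s$ is bounded below by a positive constant. So for each $|y|\le R$ and each interval $I$,

$$
\operatorname{vol}\{s:|s|\le R,\ \tau(y,s)\in I\}\le CR^{d-1}|I|.\tag{A.9}
$$

Let $x_j=x_0+jC_0h$ for integer $j$, where $x_0<\min_{\mathcal B}\tau$. Choose a power of two $J=O(R/h)$ with $x_J\ge\max_{\mathcal B}\tau$. Take a fixed smooth probability density supported in the unit ball of $\mathbb R^{2d}$, and rescale it to the ball of radius $h$. Let $g_j$ be its convolution with the indicator of $\mathcal B\cap\{\tau\le x_j\}$.

The $g_j$ increase with $j$, vanish for $j\le0$, and equal $g_J\le1$ for $j\ge J$. If $x_j\le x<x_{j+1}$ and $|y|,|s|\le R-1$, then

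$$
g_{j-1}(y,s)\le1_{\{\tau(y,s)\le x\}}\le g_{j+2}(y,s).\tag{A.10}
$$

All moments of $U$ are bounded, and so are those of $S_b$ given $W\in\mathcal G$. The event that $|U|$ or $|S_b|$ exceeds $R-1$ therefore contributes at most $Cn^{k\varepsilon-l}$ to $\|D\|$.

Fix a real Schwartz function $\varphi$ on $\mathbb R^d$ whose Fourier transform is 1 on $|t|\le1$ and 0 on $|t|\ge2$. Let $g^\flat$ be the convolution of $g$ with $R^d\varphi(R\,\cdot)$ in the variable $s$ alone, and let $g^\sharp=g-g^\flat$.

*Step 3: low frequencies.* By (A.9),

$$
\sup|g_{j+1}^\flat-g_j^\flat|\le CR^{2d}h.\tag{A.11}
$$

Also $\int g_j(y,s)\,ds\le CR^d$ for every $y$. Fourier inversion in $s$ gives, for every sample,

$$
\max_j\big|E_*g_j^\flat(U,S_b)-E_*g_j^\flat(U,S_{\tilde b})\big|\le CR^d\int_{|t|\le2R}\big|E_*e^{it\cdot S_b}-E_*e^{it\cdot S_{\tilde b}}\big|\,dt.\tag{A.12}
$$

*Step 4: high frequencies.* We treat each scheme separately. Fix one of the $1+\log_2J$ partitions of $(0,J]$ into dyadic intervals of equal integer length. For an interval $I=(j,j']$ of this partition, put $g_I=g_{j'}-g_j$. Then $g_I\ge0$ and $\sum_Ig_I\le1$, so

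$$
\sum_I|g_I^\sharp|\le1+\int|\varphi|.\tag{A.13}
$$

The Fourier transform of $g_I^\sharp$ in $(y,s)$ has $L^1$ norm at most $C(R/h)^{2d}$. It vanishes where the frequency dual to $s$ has length at most $R$. Fourier inversion and (A.8) show that, for a separated pair,

$$
\big|E_X[g_I^\sharp(U,S_b)g_I^\sharp(U,S_{b'})]\big|\le C(R/h)^{4d}\exp(-cn^{2\varepsilon}).
$$

For the other pairs in $\mathcal G\times\mathcal G$, use (A.13) and (A.7). Then (A.1) gives

$$
\sum_I\big\|E_*[g_I^\sharp(U,S_b);\mathcal G]\big\|^2\le CJ(R/h)^{4d}\exp(-cn^{2\varepsilon})+CP(\beta>1/16)\le Cn^{-2l}.
$$

Each $g_j$ is a sum of increments $g_I$, with at most one from each partition. Adding over the partitions, and restoring $\mathcal G^c$, we obtain

$$
\Big\|\max_j|E_*g_j^\sharp(U,S_b)|\Big\|\le Cn^{-l}\log n+Cn^{k\varepsilon-l}.\tag{A.14}
$$

Finally, use (A.10) to bound $G_W(x)$ above by means of $g_{j+2}$, and $G_{\widetilde W}(x)$ below by means of $g_{j-1}$. Split both functions into their two parts. The high-frequency parts are bounded by (A.14), and the difference of the low-frequency parts by (A.11) and (A.12). None of these bounds depends on $x$. Interchanging the schemes and applying Minkowski's inequality to (A.12) completes the proof. □
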